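\documentclass[10pt,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,stmaryrd,hyperref}

\newcommand{\flow}{\mathsf{flow}}
\newcommand{\jump}{\mathsf{jump}}
\newcommand{\inv}{\mathsf{inv}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\unsafe}{\mathsf{unsafe}}
\newcommand{\tm}{\mathsf{time}}
\newcommand{\md}{\mathsf{mode}}
\newcommand{\idx}{\mathsf{index}}
\newcommand{\st}{\mathsf{state}}
\newcommand{\lrf}{\mathcal{L}_{\mathbb{R}_{\mathcal{F}}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\eps}{\varepsilon}

\title{$\delta$-Complete Analysis for Second-Order Properties of Hybrid Systems with Bounded States and Flow Durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We extend $\delta$-complete analysis from bounded reachability to a logic with arbitrarily alternating quantifiers over the trajectories of a hybrid automaton. The automaton is described by computable functions, its state space is a compact box, and the duration of each flow is bounded. The number of jumps and the total time are unbounded, and infinite trajectories are required to be time-divergent. We prove that every sentence can be decided up to a $\delta$-perturbation of the automaton, the numerical atoms and the duration bound. For reachability the duration bound needs no perturbation. This removes well-definedness, strictly-imposed invariants and the jump bound from the decidability theorem of Gao, Kong, Chen and Clarke. Reachability analysis takes polynomial space for polynomial-space terms, and is $\mathsf{PSPACE}$-hard with two variables, trigonometric invariants and no jumps. We also prove a robust form of their conjecture on first-order encodings: no fixed bounded sentence whose functions have polynomial moduli of continuity encodes reachability in a way that survives weakening.
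\end{abstract}

\section{Introduction}

Exact verification of hybrid systems is undecidable even for simple dynamics~\cite{HKPV}. One way around this is to tolerate a numerical error $\delta>0$. Gao, Avigad and Clarke~\cite{GAC} gave an algorithm that takes a bounded first-order sentence over the reals with computable functions, and reports either that it is false or that its $\delta$-weakening is true. Gao, Kong, Chen and Clarke~\cite{GKCC} applied this to hybrid automata with bounded state spaces. Their main theorem says that reachability with at most $k$ jumps, and with flows of duration at most $M$, can be decided up to $\delta$.

That theorem has two further hypotheses. The flows must be {\em well-defined}, and the invariants must be {\em strictly imposed}: all states to which a given state can flow in a given time must agree on the invariant. The second hypothesis excludes, for instance, a vehicle that can steer around an obstacle. Without it one has to quantify over continuous curves, and it is conjectured in~\cite{GKCC} that this second-order quantifier has no first-order replacement.

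The goal of this paper is to decide such quantifiers directly, with any number of alternations and over unbounded time. We consider automata with computable terms, a compact box as state space, and a bound $M$ on the duration of each flow. Trajectories are finite or time-divergent. Our {\em trajectory formulas} quantify over trajectories, over their points and over sets of their flows. They express reachability, liveness, timed response, and relations between executions such as refinement and opacity. Let $H^\delta$ be the $\delta$-weakening of an automaton $H$, and let its flows last up to $M+\delta$. For every sentence, Theorem~\ref{thm:main} computes one of the following answers:
\begin{itemize}
\item {\sf $\delta$-true}: the $\delta$-weakened sentence holds when universal quantifiers range over $H$ and existential quantifiers over $H^\delta$.
\item {\sf $\delta$-false}: the sentence fails when existential quantifiers range over $H$ and universal quantifiers over $H^\delta$.
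\end{itemize}
We assume no bound on the speed of trajectories and no minimum time between jumps. The temporal order of points is treated exactly, also across trajectories.

For reachability we obtain precisely the answers required in~\cite{GKCC}, with the same $M$ on both sides, without the two hypotheses, and also for $k=\infty$ (Theorem~\ref{thm:reach}). This takes polynomial space for polynomial-space terms (Theorem~\ref{thm:pspace}). It is $\mathsf{PSPACE}$-hard already for a single well-defined flow in the plane with a trigonometric invariant (Theorem~\ref{thm:hard}). Finally, we prove the conjecture for fixed bounded encodings that remain sound under weakening and whose functions have polynomial moduli of continuity (Theorem~\ref{thm:nofo}).

Section~\ref{sec:rep} defines the automata and the logic. Section~\ref{sec:main} gives the algorithms and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:disc} explains why the bounds on states and durations are needed, and Section~\ref{sec:concl} concludes.

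\paragraph{Related Work.}
That perturbations help with unbounded safety verification is known from the work of Fr\"anzle~\cite{Fra}, Asarin and Bouajjani~\cite{AB}, and Ratschan~\cite{Rat}. Blanc and Bournez~\cite{BB} obtain polynomial-space bounds for polynomially robust dynamical systems by searching a finite grid graph, and Blanc~\cite{Bla} proves matching hardness. Our removal of the jump bound uses this idea, and our rounding of atoms follows~\cite{GAC}. Robust linear-time properties of discrete-time systems are treated in~\cite{DPR,Liu}. Complete proof calculi for robust reachability and for robust safety of differential equations appear in~\cite{AP,PQ}. These results do not cover formulas that compare whole continuous trajectories under alternating quantifiers. Casagrande et al.~\cite{CPPM} do eliminate the quantifier over curves in bounded reachability, for flows that satisfy the hypotheses of a continuous selection theorem.

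Quantification over executions is the subject of hyperlogics~\cite{CFK}. In dense time, Ho, Zhou and Jones~\cite{HZJ} show that one alternation makes model checking undecidable even for timed automata. Decidability returns over bounded time~\cite{HZJ,DZCV}, and~\cite{HZJ} asks whether a suitable imprecision in timing could also restore it. Theorem~\ref{thm:main} is a result of this kind, for a perturbation that affects states as well. Note that perturbing the clocks and then asking an exact question still leaves language inclusion undecidable~\cite{ALM}. Our proof builds a finite abstraction that keeps all jump times of a trajectory unchanged, so that it can be used under either quantifier. We then apply Rabin's theorem~\cite{Rabin}, in the spirit of the work on finitely variable signals in~\cite{Rabinovich,ORW}.

The lower bounds adapt two known devices: the series-parallel layout of a formula in a grid (see~\cite{ABCDR}), and the use of parity to show that connectivity is not first-order definable (see~\cite{GS}).

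\section{$\lrf$-Representations of Hybrid Automata and Their Properties}\label{sec:rep}

\subsection{$\lrf$-Formulas and $\delta$-Weakening}

Let $\mathcal F$ be a set of total Type~2 computable real functions that contains the rational constants, $+$ and $\times$. Each function is given by a program. From the program one can compute its values to any precision, and a modulus of uniform continuity on any rational box~\cite{Wei}. Terms are compositions of functions in $\mathcal F$. All distances are taken in the maximum norm $|\cdot|$.

\begin{definition}[Formulas and Weakening~\cite{GAC}]
$\lrf$-formulas are built from atoms $f>0$ and $f\geq 0$, where $f$ is a term, with $\wedge$, $\vee$, and quantifiers over nonempty closed intervals whose endpoints are terms. The {\em $\delta$-weakening} $\varphi^\delta$ replaces the atoms by $f>-\delta$ and $f\geq-\delta$, and leaves the ranges of quantifiers unchanged.
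\end{definition}
Negation is pushed to the atoms, where it turns $f>0$ into $-f\ge0$ and $f\ge 0$ into $-f>0$. An equation abbreviates two inequalities. We write $\top$ and $\bot$ for the empty conjunction and disjunction.

\subsection{Hybrid Automata and Trajectories}

\begin{definition}[Hybrid Automata~\cite{GKCC}]
A {\em bounded hybrid automaton} $H$ consists of a compact box $X\subseteq\mathbb R^n$ with rational endpoints, a finite set $Q$ of modes, and quantifier-free formulas $\init_q(x)$, $\inv_q(x)$, $\flow_q(x,y,t)$ and $\jump_{q\to q'}(x,y)$ for $q,q'\in Q$. The automaton $H^\delta$ has the same $X$ and $Q$, and the $\delta$-weakenings of these formulas.
\end{definition}

A {\em schedule} is a sequence $(q_i,\tau_i)_{0\le i<m}$ of modes and durations $\tau_i\geq0$, where $1\le m\le\infty$, and $\sum_i\tau_i=\infty$ if $m=\infty$. We put $T_i=\sum_{j<i}\tau_j$. The {\em points} of the schedule are the pairs $p=(i,s)$ with $0\le s\le\tau_i$, ordered lexicographically. We write $\idx(p)=i$, $\md(p)=q_i$ and $\tm(p)=T_i+s$.

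\begin{definition}[Trajectories]
A {\em trajectory} $\xi$ of $H$ is a schedule together with continuous maps $\xi_i:[0,\tau_i]\to X$, its {\em flows}, such that:
\begin{itemize}
\item $\init_{q_0}(\xi_0(0))$ holds;
\item $\flow_{q_i}(\xi_i(0),\xi_i(s),s)$ and $\inv_{q_i}(\xi_i(s))$ hold at every point $(i,s)$;
\item $\jump_{q_i\to q_{i+1}}(\xi_i(\tau_i),\xi_{i+1}(0))$ holds whenever $i+1<m$.
\end{itemize}
We write $\st(i,s)=\xi_i(s)$. The set of trajectories with all $\tau_i\le M$ is $\sem H_M$.
\end{definition}

This is the semantics of~\cite{GKCC}, with time measured locally in each flow. There, $H$ is called {\em well-defined} if $\flow_q(a,b,\tau)$ always implies that some continuous curve $g$ with $g(0)=a$ and $g(\tau)=b$ satisfies $\flow_q(a,g(s),s)$ on $[0,\tau]$. Its invariants are {\em strictly imposed} if $\inv_q(a)$, $\flow_q(a,b,\tau)$ and $\flow_q(a,b',\tau)$ imply $\inv_q(b)\leftrightarrow\inv_q(b')$. We assume neither condition.

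\subsection{Reachability}

An {\em unsafe region} $U$ is given by quantifier-free formulas $\unsafe_q(x)$, and $U^\delta$ by their weakenings.

\begin{definition}[Reachability]
Let $k\in\mathbb N\cup\{\infty\}$ and $M\in\mathbb Q^+$. We say that $H$ {\em reaches $U$ within $(k,M)$} if some $\xi\in\sem H_M$ has a point $(i,s)$ with $i\le k$ at which $\unsafe_{q_i}(\xi_i(s))$ holds.
\end{definition}

\begin{remark}
In~\cite{GKCC}, invariants are encoded by $\forall t\,\forall y\,(\flow(x,y,t)\to\inv(y))$. The lemma in Section~3.2 of that paper asserts that the weakened encoding is true exactly when $H^\delta$ reaches $U^\delta$. This fails even for deterministic flows. Take $X=[0,1]$, the initial state $0$, the flow $y=x+t$, the invariant $x\le1/2$, the unsafe region $x\ge1$, and $M=1$. The negated flow formula weakens to
\[
y-x-t>-\delta\ \vee\ x+t-y>-\delta,
\]
which always holds. So the weakened encoding is true, although $H^\delta$ does not reach $U^\delta$ for $\delta<1/4$. We do not use that lemma, and Theorem~\ref{thm:reach} also supplies a proof of the original decidability statement.
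\end{remark}

\subsection{Trajectory Formulas}

We use variables $\xi$ for trajectories, $p$ for points, $S$ for sets of flow indices, and $z$ for reals. Each point or set variable belongs to one trajectory variable.

\begin{definition}[Trajectory Formulas]
The {\em discrete atoms} are
\[
\md(p)=q,\qquad \tm(p)<\tm(p'),\qquad \idx(p)<\idx(p'),\qquad \idx(p)\in S,
\]
and their negations. In the last two, both variables belong to the same trajectory variable. The {\em numerical atoms} are $f>0$ and $f\ge0$, where the arguments of the term $f$ are real variables, coordinates of states $\st(p)$, and clipped time differences
\[
d_B(p,p')=\max(-B,\min(B,\tm(p')-\tm(p))),\qquad B\in\mathbb Q^+.
\]
{\em Trajectory formulas} are built from atoms with $\wedge$, $\vee$, the quantifiers $\exists\xi$, $\exists p\in\xi$, $\exists S\subseteq\xi$ and $\exists^I z$, and their universal counterparts. Here $I$ is a nonempty compact interval with rational endpoints. The formula $\varphi^\delta$ is obtained by weakening the numerical atoms.
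\end{definition}

For sets $\mathcal E$ and $\mathcal A$ of trajectories, we write $(\mathcal E,\mathcal A)\models\varphi$ if $\varphi$ holds when every $\exists\xi$ ranges over $\mathcal E$ and every $\forall\xi$ ranges over $\mathcal A$.

\begin{example}[Response]
The following formula says that, along $\xi$, every visit to mode $q$ is followed after one to two time units by a state with $g\ge0$:
\[
\forall p\in\xi\;\big(\md(p)\neq q\ \vee\ \exists p'\in\xi\;(1\le d_3(p,p')\le2\ \wedge\ g(\st(p'))\ge0)\big).
\]
Nested temporal operators are expressed in the same way. Comparing indices distinguishes finite from infinite trajectories, and set quantifiers give all $\omega$-regular properties of the sequence of modes.
\end{example}

\begin{example}[Opacity and Refinement]
An observer who measures $g$ with accuracy $1/10$ can never be sure that mode $q$ was visited if
\begin{multline*}
\forall\xi\,\exists\xi'\,\Big(\big(\forall p'\in\xi'\ \md(p')\ne q\big)\ \wedge\ \forall p\in\xi\ \exists p'\in\xi'\\
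\big(\tm(p)=\tm(p')\wedge|g(\st(p))-g(\st(p'))|\le 1/10\big)\Big).
\end{multline*}
Refinement between two automata on the same box has a similar form. One takes their disjoint union and selects the components by mode tests.
\end{example}

\section{$\delta$-Complete Analysis for Trajectory Properties}\label{sec:main}

\subsection{Encoding Trajectories in a Finite Graph}

An instance consists of a bounded automaton $H$, numbers $M,\delta\in\mathbb Q^+$, and either a trajectory sentence, or an unsafe region and a jump bound. Every argument of a term has a compact range: $X$ for states, $[0,M+\delta]$ for durations, $[-B,B]$ for $d_B$, and $I$ for a real variable. So we can compute an integer $N\ge1$ with the following properties. The number $\eps=M/N$ is at most $\delta$, and every term of the instance changes by at most $\delta/4$ when its arguments move by at most $\eps$ within their ranges.

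For a rational tuple $g$, let $\tilde f(g)$ be a rational number within $\delta/8$ of $f(g)$, computed by a fixed deterministic algorithm. For a quantifier-free $\lrf$-formula $\theta$, let $\widehat\theta(g)$ be the truth value obtained by replacing each atom $f>0$ or $f\ge0$ with the test $\tilde f(g)\ge-\delta/2$. For $w$ and $g$ in range with $|w-g|\le\eps$, we have
\begin{equation}\label{eq:round}
\theta(w)\ \Longrightarrow\ \widehat\theta(g)\ \Longrightarrow\ \theta^\delta(w).
\end{equation}
Indeed, $|f(w)-\tilde f(g)|\le3\delta/8$. This proves~\eqref{eq:round} for atoms, and $\wedge$ and $\vee$ are monotone.

Fix a uniform rational grid $D\subseteq X$ such that every point of $X$ is within $\eps/3$ of $D$.

\begin{definition}[The Graph $G$]
The vertices of $G$ are the tuples $(q,a,y,c)$ in $Q\times D\times D\times\{0,\dots,N\}$ that satisfy $\widehat{\flow}_q(a,y,\eps c)$ and $\widehat{\inv}_q(y)$. There are two kinds of edges between vertices:
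\begin{itemize}
\item {\em flow edges} $(q,a,y,c)\to(q,a,y',c')$, where $|y-y'|\le\eps$ and $c'\in\{c,c+1\}$;
\item {\em jump edges} $(q,a,y,c)\to(q',a',a',0)$, where $\widehat{\jump}_{q\to q'}(y,a')$ holds.
\end{itemize}
A vertex is {\em initial} if it has the form $(q,a,a,0)$ and $\widehat{\init}_q(a)$ holds.
\end{definition}

A vertex records the mode, the state in which the current flow began, the current state, and a counter for the elapsed time. Since $a$ is stored, the error in the flow formula does not accumulate along a flow. Since the counter need not advance, the state can move arbitrarily fast.

We now run $G$ in real time. Call the positive multiples of $\eps$ {\em ticks}. For a point $(i,s)$ of a schedule, let $c_i(s)$ be the number of ticks in $(T_i,T_i+s]$. Then
\begin{equation}\label{eq:clock}
|\eps c_i(s)-s|<\eps .
\end{equation}

\begin{definition}[Step Trajectories]
A {\em step trajectory} $\eta$ is a schedule together with right-continuous maps $\eta_i:[0,\tau_i]\to D$. Each $\eta_i$ has finitely many discontinuities, all of size at most $\eps$. We require that:
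\begin{itemize}
\item $v(i,s)=(q_i,\eta_i(0),\eta_i(s),c_i(s))$ is a vertex of $G$ at every point $(i,s)$;
\item $v(0,0)$ is initial;
\item $v(i,\tau_i)\to v(i+1,0)$ is a jump edge whenever $i+1<m$.
\end{itemize}
We write $\xi\approx\eta$ if $\xi$ and $\eta$ have the same schedule and $|\xi_i(s)-\eta_i(s)|\le\eps$ at every point.
\end{definition}

\begin{lemma}\label{lem:approx}
\begin{itemize}
\item[(a)] For every $\xi\in\sem H_M$ there is a step trajectory $\eta$ with $\xi\approx\eta$.
\item[(b)] For every step trajectory $\eta$ there is $\xi\in\sem{H^\delta}_{M+\delta}$ with $\xi\approx\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix $i$. By uniform continuity there are $0=s_0<\dots<s_r=\tau_i$ such that $\xi_i$ varies by at most $\eps/3$ on each $[s_j,s_{j+1}]$. Choose $y_j\in D$ within $\eps/3$ of $\xi_i(s_j)$. Put $\eta_i=y_j$ on $[s_j,s_{j+1})$, and $\eta_i(\tau_i)=y_r$. Then $|y_j-y_{j+1}|\le\eps$ and $|\xi_i-\eta_i|\le\eps$. Since $\tau_i\le N\eps$, inequality~\eqref{eq:clock} gives $c_i(s)\le N$. It also gives
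\begin{equation}\label{eq:close}
\big|(\xi_i(0),\xi_i(s),s)-(\eta_i(0),\eta_i(s),\eps c_i(s))\big|\le\eps .
\end{equation}
The first implication in~\eqref{eq:round} now turns the conditions on $\xi$ into the conditions on $\eta$.

(b) Fix $i$. Let $s_0=0$, and let $s_1<\dots<s_r$ be the discontinuities of $\eta_i$. Let $\xi_i$ interpolate linearly between the pairs $(s_j,\eta_i(s_j))$ and be constant after $s_r$. It is continuous, takes values in the convex set $X$, and is within $\eps$ of $\eta_i$. By~\eqref{eq:clock}, $\tau_i<\eps(N+1)\le M+\delta$, and~\eqref{eq:close} holds again. The second implication in~\eqref{eq:round} shows that $\xi$ is a trajectory of $H^\delta$. \qed
\end{proof}

\subsection{$\delta$-Complete Analysis of Trajectory Formulas}

For a trajectory formula $\varphi$, we define its {\em rounded version} $\widehat\varphi$ by four changes.
\begin{itemize}
\item Trajectory quantifiers of both kinds range over step trajectories, with $\st(i,s)=\eta_i(s)$.
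\item A real variable with range $I$ ranges over a fixed finite set of rationals in $I$ that is within $\eps$ of every point of $I$.
\item In $d_B(p,p')$, the difference of the two times is replaced by
\[
\eps\big(\lfloor\tm(p')/\eps\rfloor-\lfloor\tm(p)/\eps\rfloor\big).
\]
This changes $d_B$ by less than $\eps$.
\item Each numerical atom $\theta$ is replaced by $\widehat\theta$.
\end{itemize}
The discrete atoms keep their meaning. There are still uncountably many step trajectories, with no bound on the number of steps between two ticks. However, $\widehat\varphi$ depends only on the order in which steps, points and ticks occur. This gives the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:mso}
Given an instance with a trajectory sentence $\varphi$, it is decidable whether $\widehat\varphi$ is true.
\end{lemma}

\begin{theorem}[Decidability]\label{thm:main}
There is an algorithm that takes any bounded hybrid automaton $H$, any trajectory sentence $\varphi$ and any $M,\delta\in\mathbb Q^+$, and returns a correct answer among the following:
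\begin{itemize}
\item {\sf $\delta$-true}: $(\sem{H^\delta}_{M+\delta},\sem H_M)\models\varphi^\delta$.
\item {\sf $\delta$-false}: $(\sem H_M,\sem{H^\delta}_{M+\delta})\not\models\varphi$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\mathcal T=\sem H_M$ and $\mathcal T'=\sem{H^\delta}_{M+\delta}$. Say that an assignment for a subformula $\psi$ {\em matches} an assignment for $\widehat\psi$ if corresponding trajectories are related by $\approx$, point and set variables have equal values, and real variables differ by at most $\eps$. We claim that, under matching assignments,
\begin{equation}\label{eq:sandwich}
(\mathcal T,\mathcal T')\models\psi\quad\Longrightarrow\quad\widehat\psi\text{ is true}\quad\Longrightarrow\quad(\mathcal T',\mathcal T)\models\psi^\delta .
\end{equation}

We use induction on $\psi$. Discrete atoms have the same value under both assignments, because the schedules agree. For numerical atoms the claim is~\eqref{eq:round}. The cases $\wedge$ and $\vee$ are immediate. Point and set quantifiers have the same range on both sides. For real quantifiers, every value on either side has a matching value on the other. Trajectory quantifiers remain.
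\begin{itemize}
\item Let $\psi=\exists\xi\,\chi$. By Lemma~\ref{lem:approx}(a), a witness in $\mathcal T$ has a matching step trajectory, which gives the first implication. By Lemma~\ref{lem:approx}(b), a witness for $\widehat\psi$ has a matching trajectory in $\mathcal T'$, which gives the second.
\item Let $\psi=\forall\xi\,\chi$. For the first implication, take any step trajectory. By (b) it matches a member of $\mathcal T'$. That member satisfies $\chi$, so the step trajectory satisfies $\widehat\chi$. For the second, take any member of $\mathcal T$. By (a) it matches a step trajectory. The latter satisfies $\widehat\chi$, so the former satisfies $\chi^\delta$.
\end{itemize}

The algorithm decides $\widehat\varphi$ by Lemma~\ref{lem:mso}. It returns {\sf $\delta$-true} if $\widehat\varphi$ is true, and {\sf $\delta$-false} otherwise. Both answers are correct by~\eqref{eq:sandwich}. \qed
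\end{proof}

\begin{remark}
Since $\mathcal T\subseteq\mathcal T'$, the exact statement $(\mathcal T,\mathcal T)\models\varphi$ also lies between the two ends of~\eqref{eq:sandwich}. So the algorithm returns the exact truth value whenever the two ends agree. If all trajectory quantifiers are existential, {\sf $\delta$-false} always means that $\varphi$ is false for $H$ itself.
\end{remark}

\subsection{$\delta$-Complete Analysis of Reachability}

Reachability concerns a single trajectory, so we are free to choose its schedule. This lets us keep the bound $M$ unchanged.

\begin{theorem}[Reachability]\label{thm:reach}
There is an algorithm that takes any bounded hybrid automaton $H$, any unsafe region $U$, any $k\in\mathbb N\cup\{\infty\}$ and any $M,\delta\in\mathbb Q^+$, and returns a correct answer among the following:
\begin{itemize}
\item {\sf safe}: $H$ does not reach $U$ within $(k,M)$.
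\item {\sf $\delta$-unsafe}: $H^\delta$ reaches $U^\delta$ within $(k,M)$.
\end{itemize}
\end{theorem}

\begin{proof}
Call a vertex $(q,a,y,c)$ a {\em target} if $\widehat{\unsafe}_q(y)$ holds. The algorithm returns {\sf $\delta$-unsafe} if $G$ has a path from an initial vertex to a target with at most $k$ jump edges. Otherwise it returns {\sf safe}.

Suppose that $\xi\in\sem H_M$ is in $U$ at a point $(i,s)$ with $i\le k$. Take $\eta$ from Lemma~\ref{lem:approx}(a). Within each flow of $\eta$ the vertex $v$ changes finitely often, and each change is a flow edge. So the values of $v$ up to $(i,s)$ form a path from an initial vertex with $i$ jump edges. It ends in a target by~\eqref{eq:round}. Hence the answer {\sf safe} is correct when given.

Conversely, take a path as above and cut it at its jump edges. Each piece has the form $(q,a,y_j,c_j)_{0\le j\le r}$ with $y_0=a$ and $c_0=0$. Put $y_{r+1}=y_r$, $c_{r+1}=c_r$, and
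\[
s_j=\eps\Big(\big(1-\tfrac1N\big)c_j+\frac{j}{N(r+1)}\Big)\qquad(0\le j\le r+1).
\]
From $c_j\le c_{j+1}\le c_j+1$ and $0\le c_j\le N$ we get
\[
0=s_0<\dots<s_{r+1}\le M,\qquad \eps(c_j-1)\le s_j,\qquad s_{j+1}\le\eps(c_j+1).
\]
Let $g$ interpolate linearly between the pairs $(s_j,y_j)$. For $s\in[s_j,s_{j+1}]$, the tuple $(a,g(s),s)$ is within $\eps$ of $(a,y_j,\eps c_j)$. By~\eqref{eq:round}, $g$ satisfies $\flow_q^\delta$ and $\inv_q^\delta$ throughout. It starts at $a$ and ends at $y_r$. Applying~\eqref{eq:round} to the initial vertex, the jump edges and the target shows that these curves form a trajectory in $\sem{H^\delta}_M$ that ends in $U^\delta$ after at most $k$ jumps. \qed
\end{proof}

For the complexity, all numbers are written in binary. A class of instances has {\em polynomial-space terms} if there are an algorithm and a polynomial $P$ such that, for every term $f$ of an instance of size $\ell$ and every $j$:
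\begin{itemize}
\item the algorithm approximates $f$ within $2^{-j}$, at any rational tuple in range of size $\ell'$, in space $P(\ell+\ell'+j)$;
\item $f$ changes by at most $2^{-j}$ when its arguments move by at most $2^{-P(\ell+j)}$ within their ranges.
\end{itemize}
Terms written out with rational constants, $\pi$, $+$, $\times$ and $\cos$ qualify, since the values and Lipschitz constants of their subterms on the ranges are at most $2^{\ell^{O(1)}}$.

\begin{theorem}[Complexity]\label{thm:pspace}
On any class of instances with polynomial-space terms, the analysis of Theorem~\ref{thm:reach} can be performed in polynomial space.
\end{theorem}

\begin{proof}
We can choose $N$ and the points of $D$ with polynomially many bits. Vertices of $G$ then have polynomial size, and vertices, edges, initial vertices and targets are recognized in polynomial space. A nondeterministic machine guesses the path one vertex at a time, counting jump edges if $k<\infty$. Savitch's theorem makes this search deterministic. \qed
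\end{proof}

\begin{remark}
No elementary bound holds for Theorem~\ref{thm:main}. Take two modes, and let all formulas of $H$ be $\top$. The finite trajectories spell all nonempty words over two letters, and first-order properties of these words are expressible with discrete atoms. So the algorithm decides first-order satisfiability on finite words, which is not elementary~\cite{Sto}.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{Encoding Quantified Formulas in an Invariant}

Let $W=2^r$ with $r\ge1$, and identify $u,v\in\{0,\dots,W-1\}$ with their binary digits $u_i,v_i$. For a Boolean function $\psi(u,v)$, put
\[
\Psi=\exists v_{r-1}\forall u_{r-1}\cdots\exists v_0\forall u_0\ \psi(u,v).
\]
In the plane with coordinates $(z,x)$, let $\Gamma_\psi$ be the union of:
\begin{itemize}
\item the vertical segments $\{u\}\times[v,v+2^i-1]$ of {\em level} $i$, where $0\le i\le r$, and $u\in[0,W]$ and $v\in[0,W)$ are multiples of $2^i$;
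\item the horizontal edges $[u,u+1]\times\{v\}$ for which $\psi(u,v)$ is true.
\end{itemize}
This is a subgraph of the integer grid. Level $0$ supplies all integer points of $[0,W]\times[0,W-1]$.

\begin{lemma}\label{lem:maze}
If $\Psi$ is true, $\Gamma_\psi$ contains a path of length at most $2W^2$ from $(0,0)$ to $(W,0)$. If $\Psi$ is false, no continuous curve that starts within $1/8$ of $(0,0)$ and stays within $1/8$ of $\Gamma_\psi$ reaches $z\ge W-1/8$.
\end{lemma}

\begin{proof}
A {\em block} of level $i$ is a rectangle $[u,u+2^i]\times[v,v+2^i-1]$, where $u,v\in[0,W)$ are multiples of $2^i$. Its left and right sides lie in $\Gamma_\psi$. Call it {\em crossable} if they are joined by a path of $\Gamma_\psi$ inside the block. At level $0$ this means that $\psi(u,v)$ is true.

A block of level $i\ge1$ has a lower and an upper half, each made of two blocks of level $i-1$. An edge between the halves belongs to a segment of level at least $i$, so it lies on a side of the block. A shortest crossing uses no edge on a side, and therefore stays in one half. A half can be crossed exactly when both of its blocks can. In one direction, cut the path at its first and last visits to the middle column. In the other, join the two crossings along the common side. Thus a block is crossable iff for some value of $v_{i-1}$ and both values of $u_{i-1}$ the corresponding sub-block is crossable. By induction, $\Psi$ is true iff $(0,0)$ and $(W,0)$ are connected.

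In that case a simple path between them has at most $W(W+1)\le2W^2$ edges. Otherwise the component of the origin lies in $z\le W-1$. Distinct components are at distance at least $1$, so a curve as in the statement stays within $1/8$ of this component. \qed
\end{proof}

\begin{theorem}[Hardness]\label{thm:hard}
The analysis of Theorem~\ref{thm:reach} is $\mathsf{PSPACE}$-hard, even for well-defined automata with one mode, two variables and no jumps, and with terms built from rational constants, $\pi$, $+$, $\times$ and $\cos$.
\end{theorem}

\begin{proof}
We reduce from the truth of $\Psi$, where $\psi$ is a propositional formula in negation normal form. Put $X=[0,W]\times[0,W-1]$, $M=2W^2$ and $\delta=1/(8W^2)$. The initial state is $(0,0)$, and the unsafe region is $z\ge W$. The flow formula is $|z'-z|\le t\wedge|x'-x|\le t$, written as four linear inequalities. Straight lines show that it is well-defined. By Lemma~\ref{lem:maze}, it suffices to construct in polynomial time an invariant that holds on $\Gamma_\psi$, and whose weakening holds in $X$ only within $1/8$ of $\Gamma_\psi$.

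For integers $1\le R\le W$ and $\alpha\le\beta\le\alpha+R$, let $w\in_R[\alpha,\beta]$ denote the atom
\[
\cos\Big(\frac{2\pi}R\Big(w-\frac{\alpha+\beta}2\Big)\Big)-\cos\frac{\pi(\beta-\alpha)}R\ \ge\ 0 .
\]
It defines the set $[\alpha,\beta]+R\mathbb Z$. Suppose that $w$ is at distance $d>0$ from this set, and put $\vartheta=\pi(\beta-\alpha)/R$ and $\omega=2\pi d/R$. Then $\vartheta+\omega\le\pi$, and the left-hand side is
\[
-2\sin(\vartheta+\omega/2)\sin(\omega/2)\ \le\ -2\sin^2(\omega/2)\ \le\ -8d^2/R^2 .
\]
So the weakened atom implies $d\le1/8$.

Obtain $\psi^*(z,x)$ from $\psi$ by replacing, for $b\in\{0,1\}$, each literal $u_i=b$ with $z\in_{2^{i+1}}[b2^i,(b+1)2^i]$, and each literal $v_i=b$ with $x\in_{2^{i+1}}[b2^i,(b+1)2^i-1]$. The invariant is
\[
\bigvee_{i=0}^r\big(z\in_{2^i}[0,0]\wedge x\in_{2^i}[0,2^i-1]\big)\ \vee\ \big(x\in_1[0,0]\wedge\psi^*(z,x)\big).
\]
It holds on $\Gamma_\psi$. Let $(z,x)\in X$ satisfy its weakening. If the disjunct with index $i$ holds, the point is within $1/8$ of a segment of level $i$. If the last disjunct holds, $x$ is within $1/8$ of an integer $v$. If $z$ is also within $1/8$ of an integer, the point is within $1/8$ of a vertex. Otherwise $u+1/8<z<u+7/8$ for some integer $u$. Each weakened atom of $\psi^*$ then implies the corresponding literal at $(u,v)$. Hence $\psi(u,v)$ is true, and the point is within $1/8$ of a horizontal edge. \qed
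\end{proof}

\subsection{First-Order Encodings}

The conjecture in~\cite{GKCC} is stated informally. We formalize it through the two properties of an encoding that a reduction to $\delta$-decisions uses.

Let $\mathcal C$ be the class of pairs $(H,U)$ with linear atoms in which $H$ is well-defined and has one mode, no jumps and $X=[0,1]^2$. An {\em encoding} is a fixed $\lrf$-sentence $\Phi$ with additional relation symbols for $\init$, $\flow$, $\inv$ and $\unsafe$. These may be negated and applied to arbitrary terms. Substituting the formulas of $(H,U)$ for them gives a sentence $\Phi[H,U]$.

\begin{definition}[Faithful Encodings]
An encoding $\Phi$ is {\em $\delta$-faithful} if there is $\gamma>0$ such that, for all $(H,U)\in\mathcal C$:
\begin{itemize}
\item if $H$ reaches $U$ within $(0,1)$, then $\Phi[H,U]$ is true;
\item if $\Phi[H,U]^\gamma$ is true, then $H^\delta$ reaches $U^\delta$ within $(0,1)$.
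\end{itemize}
\end{definition}

A function has a {\em polynomial modulus} if on every box there is a polynomial $P$ such that arguments within $2^{-P(j)}$ have values within $2^{-j}$. All locally Lipschitz or H\"older functions have this property, and composition preserves it.

\begin{theorem}[No First-Order Encoding]\label{thm:nofo}
Let $\delta\in\mathbb Q^+$. No encoding whose functions have polynomial moduli is $\delta$-faithful.
\end{theorem}

\begin{proof}
We use H\aa stad's theorem~\cite{Has}: for fixed $d\ge2$, circuits of depth $d$ with unbounded fan-in $\wedge$ and $\vee$ gates over literals need size $2^{\Omega(W^{1/(d-1)})}$ to compute the parity of $W$ bits.

Let $b\in\{0,1\}^W$. Consider the following game, which starts with the claim that $b$ has parity $1$. Given the claim that a substring of length $2^i$ has parity $e$, the existential player names a parity $v_{i-1}$ for its first half, and thereby claims $e\oplus v_{i-1}$ for its second half. The universal player chooses the half $u_{i-1}$ in which play continues. The final claim is $b_u=e(u,v)$, where $e(u,v)$ does not depend on $b$. Let $\psi_b(u,v)$ be its truth value. A true claim can be split into two true claims, and a false one cannot. So the formula $\Psi$ for $\psi_b$ is true iff $b$ has parity $1$.

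Define $(H_b,U_b)\in\mathcal C$ as follows. The flow formula is $|z'-z|\le2Wt\wedge|x'-x|\le2Wt$. The invariant is the disjunction, over the segments and edges $\sigma$ of $\Gamma_{\psi_b}$, of the condition $(Wz,Wx)\in\sigma$, written as four inequalities. The initial condition is $Wz=0\wedge Wx=0$, and the unsafe region is $Wz\ge W$. In the last three formulas we multiply each inequality by $8\delta$, so that weakening relaxes it by $1/8$ in the coordinates $(Wz,Wx)$. By Lemma~\ref{lem:maze}, $H_b$ reaches $U_b$ within $(0,1)$ if $b$ has parity $1$, and $H_b^\delta$ does not reach $U_b^\delta$ otherwise.

Suppose that $\Phi$ is $\delta$-faithful with constant $\gamma$. Replace each variable with range $[f,g]$ by $f+\rho(g-f)$, where $\rho$ ranges over $[0,1]$. This affects neither the truth of $\Phi[H,U]$ nor that of its weakenings, so we may assume that all ranges are $[0,1]$. The term in any atom of $\Phi[H_b,U_b]$ is an affine combination of boundedly many terms of $\Phi$, with coefficients $O(W)$. Hence there is a grid in $[0,1]$ with $2^{(\log W)^{O(1)}}$ points, independent of $b$, such that rounding all variables to the grid changes each such term by less than $\gamma/2$.

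Let $C(b)$ be the truth value of $\Phi[H_b,U_b]^{\gamma/2}$ with all quantifiers restricted to the grid. Induction on subformulas, comparing each assignment with its rounding, gives
\[
\Phi[H_b,U_b]\ \Longrightarrow\ C(b)\ \Longrightarrow\ \Phi[H_b,U_b]^\gamma .
\]
By faithfulness, $C$ is the parity function.

Now expand each quantifier into a gate over the grid. At grid points all atoms are constants. The string $b$ only determines which horizontal edges occur in the invariant, and each edge is governed by one literal $b_u=e(u,v)$. So each occurrence of the invariant or its negation becomes a constant, a disjunction of literals, or a conjunction of literals. We obtain circuits for parity of constant depth and size $2^{(\log W)^{O(1)}}$. For large $W$ this contradicts H\aa stad's theorem. \qed
\end{proof}

The theorem does not address encodings that are only required to be correct before weakening, or that use functions without polynomial moduli.

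\section{Discussion}\label{sec:disc}

Two boundedness assumptions remain from~\cite{GKCC}, and neither can be dropped for general computable terms. For natural numbers $e$ and $j$, let $h(e,j)$ be $1$ if Turing machine $e$ halts in fewer than $j$ steps, and $0$ otherwise. Extend $h$ to a computable real function by interpolating linearly in each argument. Consider the jump-free automaton on $[0,1]$ with initial state $0$, flow $x=0\wedge y=h(e,t)$, invariant $\top$ and unsafe region $x\ge1$. With no bound on durations, its analysis for $\delta=1/4$ decides whether machine $e$ halts. The same holds for any $M$ on the state space $[0,\infty)$, if all formulas of the automaton are $\top$ and the unsafe region is $h(e,x)\ge1$.

The slack in the bound $M+\delta$ of Theorem~\ref{thm:main} is also needed. Suppose that both sides used $M=1$, and let all formulas of $H$ be $\top$. Sentences without numerical atoms would then be decided exactly. Two instants are at most one unit apart iff they lie in a single flow of some trajectory, so the relation $t'=t+1$ would be definable. Sets of flows code arbitrary finitely variable predicates on $\mathbb R^{\ge0}$, with one set for the values at jump times and one for the values between them. We could thus decide satisfiability for the first-order logic of order and $+1$ with such predicates, which is undecidable (see~\cite{AH,ORW}).

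\section{Conclusion}\label{sec:concl}

For hybrid automata with computable terms, a compact box of states and bounded flow durations, $\delta$-complete analysis extends to arbitrary quantification over finite and time-divergent trajectories, with a slack of $\delta$ in the duration bound. Reachability needs no such slack, no jump bound, and no further assumption on flows or invariants. It is $\mathsf{PSPACE}$-complete for polynomial and trigonometric terms, and it has no faithful first-order encoding with polynomial moduli. We have not implemented the algorithms. A natural next step is to explore the graph $G$ symbolically.

\section*{Appendix}

\paragraph{Proof of Lemma~\ref{lem:mso}.}
We use Rabin's theorem~\cite{Rabin}: it is decidable whether a given monadic second-order sentence in the language $\{<\}$ holds in some countable linear order.

Let $\mathbb T=\mathbb R^{\ge0}\times\mathbb N$, ordered lexicographically. The first coordinate of an element is its {\em time}. The second makes room for several jumps at one instant, and it is positive iff the element has an immediate predecessor. Two elements have the same time, written $e\sim e'$, iff only finitely many elements lie between them. Put $K=\{(j\eps,0):j\ge1\}$. Call a set {\em locally finite} if it has finitely many elements below each element of $\mathbb T$. Let $\mathcal M$ be the monadic logic of $(\mathbb T,<,\sim,K)$ in which set variables range over locally finite sets. We translate $\widehat\varphi$ into $\mathcal M$, and then show that truth in $\mathcal M$ is decidable.

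\paragraph{Coding step trajectories.}
A {\em code} is a locally finite set $E\subseteq\mathbb T$, with a labeling $\lambda$ by vertices of $G$, that satisfies the following conditions.
\begin{enumerate}
\item $(0,0)\in E$, and its label is initial.
\item If $e<e'$ are consecutive in $E$, then one of the following holds:
\begin{itemize}
\item $e'$ is the immediate successor of $e$ in $\mathbb T$, and $\lambda(e)\to\lambda(e')$ is a jump edge;
\item $e'$ has second coordinate $0$, and $\lambda(e)\to\lambda(e')$ is a flow edge that increases the counter iff $e'\in K$.
\end{itemize}
\item Every element of $K$ that lies below an element of $E$ belongs to $E$.
\end{enumerate}
A code is given by one locally finite set for each vertex, and these conditions are first-order in those sets.

A code determines a step trajectory as follows. Call $(0,0)$ and the elements of $E$ with positive second coordinate {\em starts}. Split $E$ into consecutive segments, each beginning at a start. Every segment is finite: otherwise it would be unbounded, and by conditions 2 and 3 its counter would exceed $N$. Times increase strictly within a segment, and the next segment begins at the time at which this one ends. The first label of a segment has the form $(q,a,a,0)$, and $q$ and $a$ stay fixed along it. Let segment $i$ have mode $q_i$ and extend from time $T_i$ to time $T_i+\tau_i$. Define $v(i,s)$ as the label of its last element with time at most $T_i+s$, and $\eta_i(s)$ as the third component of that label. By conditions 2 and 3, the fourth component is $c_i(s)$. If there are infinitely many segments, local finiteness gives $\sum_i\tau_i=\infty$. So $\eta$ is a step trajectory.

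The {\em position} of the point $(i,0)$ is the start of segment $i$. The position of $(i,s)$ with $s>0$ is $(T_i+s,0)$. Positions depend only on the schedule, because the position of $(i+1,0)$ is the immediate successor of that of $(i,\tau_i)$.

Conversely, every step trajectory arises from a code. Take the positions of the first and last point of each flow, of the discontinuities of each $\eta_i$, and of the points $(i,s)$ with $s>0$ whose time is a tick. Label them by $v$. This set is locally finite, since the schedule is finite or time-divergent, and conditions 1--3 follow from the definition of step trajectories.

\paragraph{Translating the formula.}
Trajectory quantifiers become quantifiers over codes. Points correspond bijectively to their positions. These are the elements of $E$, together with the elements of second coordinate $0$ that lie below some element of $E$. Sets of flow indices correspond to sets of starts, which are locally finite. Real quantifiers are finite conjunctions or disjunctions.

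Let $p$ and $p'$ have positions $e$ and $e'$. The atoms are translated as follows.
\begin{itemize}
\item The vertex $v(p)$ is the label of the greatest element of the code that is at most $e$. It determines $\md(p)$ and $\st(p)$.
\item $\tm(p)<\tm(p')$ holds iff $e<e'$ and $e\not\sim e'$.
\item $\idx(p)<\idx(p')$ holds iff some start lies in $(e,e']$.
\item $\idx(p)\in S$ holds iff the greatest start that is at most $e$ lies in the set representing $S$.
\item If $e\le e'$, then $\lfloor\tm(p')/\eps\rfloor-\lfloor\tm(p)/\eps\rfloor$ is the number of elements of $K$ in $(e,e']$. The case $e'<e$ is symmetric. The rounded value of $d_B(p,p')$ is determined by counting these elements up to $\lceil B/\eps\rceil$. So it has finitely many possible values, each defined by a first-order condition.
\end{itemize}
Thus the arguments of a rounded numerical atom take finitely many definable rational values. We compute the atom on all of them and write it as a finite disjunction. This yields, effectively, a sentence $\chi$ of $\mathcal M$ that is equivalent to $\widehat\varphi$.

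\paragraph{Passing to a countable order.}
Let $\mathbb T_0=\mathbb Q^{\ge0}\times\mathbb N$. It contains $K$, since $\eps$ is rational. We claim that every formula of $\mathcal M$, with its free variables assigned in $\mathbb T_0$, has the same truth value in $\mathbb T_0$ and in $\mathbb T$. By induction on the formula, it suffices to move a witness for an existential quantifier from $\mathbb T$ into $\mathbb T_0$.

Let $A$ consist of $0$, the ticks, and the times that occur in the values of the free variables. It is an unbounded set of rationals with finitely many elements in each bounded interval. Between consecutive elements of $A$, the witness uses finitely many times. So there is an increasing piecewise linear bijection $g$ of $\mathbb R^{\ge0}$ that fixes $A$ pointwise and maps all these times to rationals. The map $(t,j)\mapsto(g(t),j)$ is an automorphism of $(\mathbb T,<,\sim,K)$. It preserves local finiteness, fixes the values of the free variables, and moves the witness into $\mathbb T_0$. This proves the claim.

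\paragraph{Applying Rabin's theorem.}
A subset of a linear order is finite iff each of its nonempty subsets has a least and a greatest element. Hence $\sim$ and local finiteness are definable in monadic second-order logic of order. We can therefore rewrite $\chi$ as a formula $\chi'(K)$ of that logic. Let $\alpha(K)$ state the following:
\begin{itemize}
\item every $\sim$-class has a least element and no greatest element;
\item the classes are densely ordered, with a first class and no last class;
\item $K$ is locally finite and unbounded, consists of least elements of classes, and does not contain the least element of the order.
\end{itemize}
The structure $(\mathbb T_0,<,K)$ satisfies $\alpha$. In any countable model of $\alpha$, each class has order type $\omega$, and so does $K$. The first class and the classes that meet $K$ cut the remaining classes into countable dense intervals without endpoints. By Cantor's theorem each of these is isomorphic to an open interval of $\mathbb Q$. So every countable model of $\alpha$ is isomorphic to $(\mathbb T_0,<,K)$.

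It follows that $\widehat\varphi$ is true iff $\exists K\,(\alpha(K)\wedge\chi'(K))$ holds in some countable linear order. This is decidable by Rabin's theorem. \qed

\end{document}
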